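# Sharp Thresholds in the Number of Missing Cell Types for Partial-Reference Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bulk gene expression must often be deconvolved with reference signatures for only some of the cell types. We determine how the difficulty of this problem depends on the number $r$ of missing signatures, with the total number $K$ of cell types unrestricted. For $r=1$, fitting every sample within its own convex tolerance reduces to a convex problem. With polyhedral tolerances and known mRNA amounts, this gives exact bounds on every proportion in polynomial time. For $r=2$, the best fit to noisy data is NP-hard to approximate. For noiseless data of rank $K$, existence and uniqueness of a factorization are decidable in polynomial time when $r\le2$, and are respectively NP-hard and coNP-hard for every fixed $r\ge3$.

We also find how much side information replaces the missing signatures when mRNA amounts and library sizes are unknown. Suppose that $K\ge3$, $1\le r<K$, the signatures are linearly independent, and there are at least $2(r+1)K$ samples. For almost every proportion matrix, the noiseless data and the first $r+1$ moments of each cell type's proportions identify the proportions, signatures, and relative mRNA amounts. No marker genes are needed. The first $r$ moments are insufficient when the missing signatures are strictly positive.

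**Keywords:** Cell-type deconvolution, Computational complexity, Hidden convexity, Identifiability, Non-negative matrix factorization

## 1. Introduction

The expression profile of a tissue is a mixture of the profiles, or signatures, of its cell types. When all signatures are known, estimating the mixture is a convex regression problem. When none are known, it is non-negative matrix factorization (NMF). Many studies lie in between, with a large reference that omits a few cell types (Qin et al., 2020). The same situation arises in spectral unmixing (Tong et al., 2016).

Liu et al. (2023) proposed ARTdeConv for this setting. It combines a partial reference, unknown cell-type mRNA amounts, and population summaries of the proportions, such as means and ranges. Their experiments have one missing cell type. They point out that their algorithm has no guarantee of global optimality. Their identifiability results need marker genes and noiseless data, and do not use the population summaries. This leaves two questions: when can partial-reference deconvolution be solved globally, and how much side information makes its answer unique?

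Existing NMF theory does not answer them. Exact NMF is NP-hard when the number of unknown components grows (Vavasis, 2009), and polynomial when the total number $K$ is fixed (Arora et al., 2012; Moitra, 2016). Least-squares NMF is strongly NP-hard already at rank two (Vandaele, 2026). Gillis and Rajkó (2023) give sufficient conditions for the uniqueness of individual signatures. None of this settles the case of many known signatures and a fixed number $r$ of missing ones. Population information has also been used as a Bayesian prior (Rahmani et al., 2018), but we know of no result on how much of it is required.

In this article, we prove three sharp thresholds.

1. **With noise, the computational threshold lies between one and two.** For $r=1$, sample-wise convex tolerances lead to a convex problem, with no rank assumption (Theorem 1). For $r=2$, it is NP-hard to distinguish an almost exact fit from a constant error (Theorem 3).
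2. **For noiseless data of rank $K$, it lies between two and three.** Linear programming decides existence and uniqueness for $r\le2$. Both questions are intractable for $r=3$ unless P = NP (Theorem 4), although three cell types with no reference at all can be handled in polynomial time.
3. **Identification takes $r+1$ moments per cell type.** This holds for generic proportions and sufficiently many samples, with unknown mRNA amounts and library sizes, under the rank and positivity conditions of Theorem 2.

Section 2 presents the model, the convex algorithm, and identifiability. Section 3 treats complexity, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2. Model

### 2.1. Notation

There are $m$ genes, $n$ samples, and $K=K_0+r$ cell types. The signature matrix is $\Theta=[\Theta_0\ \ \Theta_1]\in\mathbb R_+^{m\times K}$, where the $K_0$ columns of $\Theta_0$ are known and the $r$ columns of $\Theta_1$ are missing. Inequalities between matrices are entrywise. We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm, $e_k$ for a coordinate vector, and $\mathbf 1$ for a vector of ones. Complexity statements concern rational inputs written in binary.

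### 2.2. Partial-Reference Model

We consider

$$Y=\Theta\,\mathrm{diag}(s)\,P\,\mathrm{diag}(d)+\epsilon. \tag{1}$$

The columns $p_i$ of $P$ are probability vectors, $s>0$ contains the mRNA amounts, and $d>0$ contains the library sizes. Sample factors like $d$ appear in Wang et al. (2019). ARTdeConv allows them implicitly, because it normalizes $P$ only after fitting.

We call $Q=\mathrm{diag}(s)P\,\mathrm{diag}(d)$ the abundance matrix, with columns $q_i$. A *fit* is a pair $(\Theta_1,Q)$ of non-negative matrices. A *solution* is a fit with $Y=\Theta Q$. Solutions that differ by permuting or rescaling the missing cell types are counted as one.

### 2.3. Convex Algorithm for One Missing Cell Type

Let $r=1$, and write $\theta$ for the missing signature. In this subsection the mRNA amounts are known and absorbed into $\Theta$, so that $p_i=q_i/\mathbf 1^\top q_i$. If they are unknown, the results apply to mRNA fractions instead.

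Let $\mathcal T\subseteq\mathbb R_+^m$ be a convex set of admissible signatures. For each sample, let $\mathcal D_i\subseteq\mathbb R^m\times(\mathbb R_+^K\setminus\{0\})$ be a convex set of admissible pairs $(\mu,q)$ of fitted profile and abundances. It may bound any norm of $y_i-\mu$ or a Poisson deviance, and it may impose ranges on the proportions. The fits compatible with this information form the set

$$\mathcal F=\{(\theta,Q):\ \theta\in\mathcal T,\ (\Theta q_i,q_i)\in\mathcal D_i\text{ for all }i\}.$$

This set is generally not convex. When $q_{Ki}>0$, substitute

$$t_i=1/q_{Ki},\qquad u_i=(q_{1i},\dots,q_{K_0i})^\top/q_{Ki}. \tag{2}$$

For a set $I$ of samples, define

$$\mathcal K_I=\big\{(\theta,(u_i,t_i)_{i\in I}):\ \theta\in\mathcal T,\ t_i>0,\ (\Theta_0u_i+\theta,\ u_i,\ 1)\in t_i\mathcal D_i\text{ for }i\in I\big\}.$$

**Theorem 1 (Hidden Convexity).** *Let $r=1$.*

*(i) Each $\mathcal K_I$ is convex. The substitution (2) maps the points of $\mathcal F$ with all $q_{Ki}>0$ bijectively onto $\mathcal K_{\{1,\dots,n\}}$. The set of all signatures $\theta$ occurring in $\mathcal F$ is convex.*

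*(ii) Suppose that $\mathcal T$ and the $\mathcal D_i$ are polytopes given by rational inequalities. Then Algorithm 1 decides in polynomial time whether $\mathcal F$ is empty. If it is not, the algorithm finds a point of $\mathcal F$ and the exact minimum and maximum of every $p_{ki}$ over $\mathcal F$.*

> **Algorithm 1: Global Deconvolution With One Missing Cell Type**
>
> 1. For each sample, form $\mathcal E_i=\{q=(u,0):(\Theta_0u,q)\in\mathcal D_i\}$. Let $I=\{i:\mathcal E_i=\emptyset\}$.
> 2. If $\mathcal K_I$ is empty, report that no admissible fit exists.
> 3. Otherwise, choose a point of $\mathcal K_I$. Set $q_i=(u_i,1)/t_i$ for $i\in I$, and choose $q_i\in\mathcal E_i$ for $i\notin I$.
> 4. To bound $p_{ki}$, optimize it over $\mathcal K_{I\cup\{i\}}$ and over $\mathcal E_i$, and take the extreme values.

The substitution is a perspective transformation in the manner of Charnes and Cooper (1962). The useful fact here is that each sample can have its own denominator without changing the shared variable $\theta$. Separate tolerances play a similar role in multiple-view geometry (Kahl and Hartley, 2008).

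The same structure controls local search. Let $L=\sum_i\ell_i(\Theta q_i,q_i)$, where each $\ell_i$ is non-negative, convex, and differentiable. Call a point of $\mathcal F$ *stationary* if $L$ has non-negative initial derivative along every differentiable path in $\mathcal F$ starting there.

**Proposition 1.** *Let $r=1$, and suppose that $0<a\le q_K\le b$ on every $\mathcal D_i$. Then every stationary point satisfies $L\le(b/a)^2\inf_{\mathcal F}L$. Moreover, $\sum_i\ell_i/q_{Ki}$ is convex in the variables $(\theta,u,t)$, and its minimizers satisfy $L\le(b/a)\inf_{\mathcal F}L$.*

In particular, all stationary points are globally optimal when zero loss is attainable. The proposition covers the squared error and proportion penalty of ARTdeConv, with the reference and mRNA amounts held fixed and a hard range on the missing type. Exact minimization of an unweighted sum is harder.

**Proposition 2.** *Minimizing $\|Y-\Theta Q\|_F$ over all fits is NP-hard, even for $Y\ge0$ and $K_0=r=1$.*

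### 2.4. Model Identifiability

We now let $s$ and $d$ be unknown and allow any $1\le r<K$. To fix scales, let the columns of $\Theta$ sum to one and set $s_1=1$. For a parameter $\omega=(\Theta_1,s,P,d)$, let $Y(\omega)$ be the noiseless value of (1). Write

$$M_j(P)=\Big(\frac1n\sum_{i=1}^np_{ki}^{\,l}\Big)_{1\le k\le K,\ 1\le l\le j}.$$

These marginal moments do not say which sample has which proportion.

**Theorem 2 (Moments Needed for Identification).** *Let $K\ge3$, $1\le r<K$, and $n\ge2(r+1)K$.*

*(i) For Lebesgue-almost every $P$, every parameter $\omega$ with this $P$ and $\operatorname{rank}\Theta=K$ is determined by $Y(\omega)$ and $M_{r+1}(P)$. For each such $\omega$ and each compact set of parameters, there is a constant $C$ such that all $\omega'$ in that set satisfy*

$$\|\omega'-\omega\|\le C\big(\|Y(\omega')-Y(\omega)\|_F+\|M_{r+1}(P')-M_{r+1}(P)\|_F\big).$$

*(ii) Let $S$ be any semialgebraic function of $P$ with fewer than $(r+1)(K-1)$ real components. For almost every $P$, and every $\omega$ with this $P$ and $\Theta_1>0$, a continuum of parameters with distinct proportion matrices share the values $Y(\omega)$ and $S(P)$.*

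Since the means sum to one, $M_r$ amounts to $rK-1$ numbers, so part (ii) applies to it. Thus $r+1$ is the exact order required. Means and variances suffice for one missing cell type. Means and ranges amount to $2K-1$ numbers, and are therefore insufficient for two or more.

Power sums are also used in regression with shuffled labels, where one more equation than unknowns generically gives uniqueness (Tsakiris et al., 2020; Liang et al., 2023). In (1), the unknown mRNA amounts and library sizes make the ambiguity projective and couple all cell types.

## 3. Complexity Analysis

We first show that Theorem 1(ii) has no counterpart for two missing cell types unless P = NP. We reduce from positive one-in-three satisfiability, which asks for $x\in\{0,1\}^N$ with exactly one 1 in each of a given list of triples. This problem is NP-complete (Schaefer, 1978).

**Theorem 3 (Hardness With Noise).** *Let $r=2$. From an instance of this problem and a rational $0<\varepsilon<1/100$, one can construct in polynomial time $\Theta_0$ and $Y$, with entries in $[0,N]$ and dimensions independent of $\varepsilon$, such that:*

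*(i) if the instance is satisfiable, some fit with $\operatorname{rank}\Theta=\operatorname{rank}Q=K$ has $\|Y-\Theta Q\|_\infty\le\varepsilon$;*

*(ii) otherwise, every fit has $\|Y-\Theta Q\|_\infty>1/100$.*

*Hence, for every polynomial $\pi$, it is NP-hard to approximate the smallest error within a factor $2^{\pi(m+n)}$, in either the maximum or the Frobenius norm.*

The closest ideas are the hardness of line transversals (Megiddo, 1990) and of rank-one approximation in the maximum norm (Gillis and Shitov, 2019). Here the references supply the arbitrarily large gap.

Exact data of full rank allow precisely one more missing cell type.

**Theorem 4 (Threshold Without Noise).** *Consider inputs $Y,\Theta_0\ge0$ with $\operatorname{rank}Y=K$.*

*(i) If $r\in\{1,2\}$, one can decide in polynomial time whether a solution exists, find one, and decide whether it is unique.*

*(ii) For every fixed $r\ge3$, deciding existence is NP-hard. Deciding uniqueness is coNP-hard, even when a solution is supplied. There are inputs with $m,n,K=O(N)$ and exactly $2^N$ solutions. All three statements hold with integer entries of $Y$ and $\Theta_0$ at most $9000$.*

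Unless P = NP, there is therefore no efficiently checkable necessary and sufficient condition for uniqueness with three missing cell types.

Part (i) rests on the classical equality of rank and non-negative rank up to two (Cohen and Rothblum, 1993). For part (ii), we force three missing signatures into a configuration that squares one real number. The known signatures attach a polytope to that number, and the polytope touches a parabola exactly at the satisfying assignments of a formula. That a single square can cause NP-hardness is due to Pardalos and Vavasis (1991). Our polytope uses the large planar shadow of the Klee–Minty cube (Gärtner et al., 2013). The new step is to realize the square with only three unknown signatures.

## 4. Discussion

The number of missing signatures governs both computation and identifiability. The case of one missing type, used in the experiments of Liu et al. (2023), is special: sample-wise fitting needs no restarts, and its ambiguity under noise can be computed exactly. Theorem 2 supports their use of side information on proportions and shows how much of it is needed.

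The hardness results are worst-case statements. Theorem 3 uses nearly dependent references, and the construction for Theorem 4(ii) involves exponentially small margins. Neither excludes good approximations on well-conditioned data.

Theorem 1 treats the reference as exact. It does not cover constraints that couple the samples, such as prescribed means. Theorem 2 provides neither an efficient algorithm nor an explicit constant. Its moments are those of the analyzed samples, so moments from an external population enter through the error term. We leave open whether ranges can replace variances when $r=1$.

# Supplementary Material

## A. One Missing Cell Type

### A.1. Proof of Theorem 1

The cone $\{(x,t):t>0,\ x\in t\mathcal D_i\}$ is convex. The constraints of $\mathcal K_I$ are affine preimages of these cones and of $\mathcal T$, so $\mathcal K_I$ is convex. Under (2),

$$t_i(\Theta q_i,q_i)=(\Theta_0u_i+\theta,\ u_i,\ 1), \tag{S.1}$$

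which proves the bijection.

Take $I$ as in Algorithm 1. A sample outside $I$ can be fitted for every $\theta$, and a sample in $I$ requires $q_{Ki}>0$. The signatures occurring in $\mathcal F$ are thus the projection of $\mathcal K_I$. This proves (i) and justifies steps 2 and 3.

If $\mathcal F\ne\emptyset$, the possible vectors $q_i$ with $q_{Ki}=0$ form $\mathcal E_i$. The others are exactly the vectors $(u_i,1)/t_i$ arising from $\mathcal K_{I\cup\{i\}}$. This justifies step 4. The extremes are attained because $\mathcal F$ is compact in (ii).

For the running time, first test whether some $\mathcal D_i=\{x:A_ix\le b_i\}$ is empty, in which case $\mathcal F$ is empty. Otherwise, the constraint for sample $i$ is

$$A_i(\Theta_0u_i+\theta,u_i,1)\le t_ib_i,\qquad t_i\ge0.$$

Indeed, $t_i=0$ would give the bounded set $\mathcal D_i$ a non-zero recession direction. All sets in the algorithm are therefore polyhedra of polynomial description size. On each, $p_{ki}$ is a ratio of affine functions with positive denominator. Its infimum and supremum are computed by linear programming after the Charnes–Cooper substitution. □

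### A.2. Proof of Proposition 1

Take a stationary point and any other point of $\mathcal F$, marked with primes. Put $x_i=(\Theta q_i,q_i)$, and join the two points by a segment in $\mathcal K_{\{1,\dots,n\}}$. By (S.1), the corresponding path in $\mathcal F$ has

$$x_i(\lambda)=\frac{(1-\lambda)t_ix_i+\lambda t_i'x_i'}{(1-\lambda)t_i+\lambda t_i'}.$$

Its initial derivative is $w_i(x_i'-x_i)$, where $w_i=t_i'/t_i\in[a/b,b/a]$. Stationarity and convexity give

$$0\le\sum_iw_i\nabla\ell_i(x_i)^\top(x_i'-x_i)\le\sum_iw_i\{\ell_i(x_i')-\ell_i(x_i)\}\le\frac ba L'-\frac ab L.$$

This proves the first bound. By (S.1), $\ell_i/q_{Ki}$ is the perspective of $\ell_i$ composed with an affine map, so it is convex. The second bound follows from $L/b\le\sum_i\ell_i/q_{Ki}\le L/a$. □

### A.3. Proof of Proposition 2

Gillis and Kumar (2015) prove that computing

$$\nu=\min_{v,\ p\ge0}\|M-vp^\top\|_F^2$$

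for a given matrix $M$ is NP-hard. Let $c=\sum_{j,i}|M_{ji}|$, and set

$$Y=\begin{bmatrix}M\\-M\end{bmatrix}+c\,\mathbf 1\mathbf 1^\top,\qquad\Theta_0=\mathbf 1.$$

For any fit, half the difference of the two residual blocks has the form $M-vp^\top$ with $p\ge0$. Its squared error is therefore at least $2\nu$.

Conversely, choose an optimal pair with $\|p\|_2=1$ and $v=Mp$. Take $\theta=(v,-v)+c\mathbf 1\ge0$, with abundances $p$ for the missing type and $c(\mathbf 1-p)\ge0$ for the known type. This fit has squared error $2\nu$. □

## B. Proof of Theorem 2

Let $\Delta$ be the open probability simplex, of dimension $K-1$. We use standard facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. A semialgebraic family has dimension at most that of its base plus that of its largest fiber. A semialgebraic function is continuously differentiable off a closed set of lower dimension.

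### B.1. A Preliminary Lemma

**Lemma 1.** *Let $F_a$ be rational maps from $\Delta$ to $\mathbb R^\rho$, depending semialgebraically on a parameter $a$ in a set of dimension less than $\rho$. Suppose that $\lambda^\top F_a$ is non-constant for all $a$ and all $\lambda\ne0$. If $n\ge2\rho$, then for almost every $P\in\Delta^n$ there is no $a$ for which $\sum_iF_a(p_i)$ is defined and equals zero.*

*Proof.* Fix $a$. Where the Jacobian of $P\mapsto\sum_iF_a(p_i)$ has rank $\rho$, its zero set has codimension $\rho$. At any other point, some unit vector $\lambda$ makes every $p_i$ a critical point of $\lambda^\top F_a$. For fixed $\lambda$, the critical set in $\Delta$ has dimension at most $K-2$. These other points thus form a set of dimension at most

$$n(K-2)+\rho-1\le n(K-1)-\rho.$$

Each zero set therefore has codimension at least $\rho$, and their union over $a$ has positive codimension. □

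### B.2. Uniqueness

Let $\mathcal G$ be the group of invertible $K\times K$ matrices $T$ with $Te_1=e_1$ and $Te_k\in\mathbb Re_k$ for $k\le K_0$. Its dimension is

$$D=K_0-1+rK=(r+1)(K-1).$$

Write $T\cdot p=Tp/\mathbf 1^\top Tp$, and let $T$ act on $P$ column by column.

For almost every $P$, the matrix $Y(\omega)$ has rank $K$. If $Y(\omega')=Y(\omega)$, comparing column spaces gives an invertible $T$ with

$$\Theta\,\mathrm{diag}(s)=\Theta'\mathrm{diag}(s')T,\qquad P'\mathrm{diag}(d')=TP\,\mathrm{diag}(d). \tag{S.2}$$

The shared references and $s_1=s_1'$ imply $T\in\mathcal G$. Also $P'=T\cdot P$, and $T=I$ implies $\omega'=\omega$. It suffices to prove that, for almost every $P$ and all $T\in\mathcal G$ with $T\cdot P$ defined,

$$M_{r+1}(T\cdot P)=M_{r+1}(P)\quad\Longrightarrow\quad T=I. \tag{S.3}$$

**Case 1: $h(x)=\mathbf 1^\top Tx$ is not proportional to $\mathbf 1^\top x$.** Let $F_T$ have components $(T\cdot p)_k^l-p_k^l$ for $k\le K$ and $1\le l\le r+1$, omitting $(k,l)=(K,1)$. There are $\rho=(r+1)K-1>D$ components. For $\lambda\ne0$,

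$$\lambda^\top F_T=f(T\cdot p)-f(p),\qquad f(p)=\sum_kf_k(p_k),$$

where the polynomials $f_k$ have no constant terms, are not all zero, and $f_K$ has no linear term.

The function $f$ is non-constant on $\Delta$. Otherwise $f_k'(p_k)=f_j'(p_j)$ for all $k\ne j$. Since $K\ge3$, any two coordinates vary independently, so all $f_k'$ would equal one constant. That constant is $f_K'(0)=0$, contradicting $\lambda\ne0$.

Let $\delta\ge1$ be the degree of $f$ on the hyperplane $\mathbf 1^\top p=1$. Its homogenization $\tilde f$ of degree $\delta$ is not divisible by $\mathbf 1^\top x$. If $\lambda^\top F_T$ were a constant $c$, we would have the polynomial identity

$$\tilde f(Tx)(\mathbf 1^\top x)^\delta=\{\tilde f(x)+c(\mathbf 1^\top x)^\delta\}h(x)^\delta.$$

Then $h$ would divide $\tilde f(Tx)$. As $T$ is invertible, $\mathbf 1^\top x$ would divide $\tilde f(x)$, a contradiction. Lemma 1 now excludes this case for almost every $P$.

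**Case 2: $h$ is proportional to $\mathbf 1^\top x$.** Since $Te_1=e_1$, we have $\mathbf 1^\top T=\mathbf 1^\top$, and hence $Te_k=e_k$ for all $k\le K_0$. Fix any row $k$. Then

$$\ell(p):=(T\cdot p)_k=p_k+c^\top z,$$

where $c\in\mathbb R^r$ and $z$ contains the last $r$ coordinates of $p$. We show that $c=0$.

Consider first those $c$ for which $1,p_k,\ell$ are linearly independent on $\Delta$. No non-trivial combination of the $r+1$ functions $\ell^l-p_k^l$ is constant. Since $c$ has only $r$ coordinates, Lemma 1 excludes these values.

Otherwise $\ell=\alpha p_k+\beta$ on $\Delta$. For almost every $P$, row $k$ has positive variance and non-zero third central moment. Matching its mean $m_k$ and its variance forces either $\ell=p_k$ or $\ell=2m_k-p_k$. If $r\ge2$, the third moment excludes the latter. If $r=1$, the latter reads $cp_K=2m_k-2p_k$. Evaluating at a vertex $e_j$ with $j\notin\{k,K\}$ gives $m_k=0$, which is false.

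Thus $c=0$ in every row, proving (S.3).

### B.3. Necessity

For semialgebraic $S$, let $\rho_S(P)$ be the rank at $T=I$ of the derivative of $T\mapsto S(T\cdot P)$. This function is defined and locally constant on an open set of full measure. By the group law, the derivative at a nearby $T$ has rank $\rho_S(T\cdot P)$. The constant rank theorem therefore shows that, for almost every $P$,

$$\{T\text{ near }I:S(T\cdot P)=S(P)\}\text{ is a manifold of dimension }D-\rho_S(P). \tag{S.4}$$

Under the hypothesis of (ii), this dimension is positive. Distinct $T$ give distinct $T\cdot P$, because a projective map is determined by $K+1$ points in general position and $Te_1=e_1$ fixes its scale. When $\Theta_1>0$ and $T$ is close to $I$, (S.2) defines a valid parameter with the same references. This proves (ii).

### B.4. Stability

Combining (S.3) and (S.4) gives $\rho_{M_{r+1}}(P)=D$ for almost every $P$. Put $\Phi(\omega)=(Y(\omega),M_{r+1}(P))$.

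If the bound in (i) fails, there are $\omega_j\ne\omega$ in the compact set with $\|\Phi(\omega_j)-\Phi(\omega)\|/\|\omega_j-\omega\|\to0$. Uniqueness and compactness give $\omega_j\to\omega$. A subsequence of the normalized differences then converges to a non-zero direction annihilated by the derivative of $\Phi$.

Put $W=\Theta\,\mathrm{diag}(s)$ and $H=P\,\mathrm{diag}(d)$. Along this direction, $\dot WH+W\dot H=0$. Both factors have rank $K$, so $\dot W=-WA$ and $\dot H=AH$ for some matrix $A$. The fixed references and $s_1=1$ make $A$ tangent to $\mathcal G$ at $I$. Since the moment derivative has rank $D$, we get $A=0$. But $\omega$ is recovered smoothly from $(W,H)$ by normalizing columns. The direction is therefore zero, a contradiction. □

## C. Proof of Theorem 3

Assume that every variable occurs in a triple. Introduce genes $g,w,v_0,\dots,v_N$ and one gene $c$ for each triple $c$. The references are

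$$F=e_w,\qquad F_j=e_w+e_{v_j}\ \ (0\le j\le N),\qquad R_j=e_{v_j}+\sum_{c\ni j}e_c\ \ (1\le j\le N).$$

The samples are

$$y_*=2e_g+\sum_{l=0}^Ne_{v_l},\qquad y_A=e_g+\sum_{l=1}^Ne_{v_l}+2\sum_ce_c,$$

$$y_j=e_g+\sum_{l\ne j}e_{v_l}+Ne_w\qquad(0\le j\le N).$$

Give each reference one further private gene, with value $\varepsilon/N$ in that reference and zero in these samples. Finally, append each augmented reference as a sample.

**Satisfiable instances.** Given a satisfying $x$, put $x_0=0$ and take the missing signatures

$$\theta=e_g+\sum_jx_je_{v_j},\qquad\theta'=e_g+\sum_j(1-x_j)e_{v_j}.$$

Outside the private genes, $y_*=\theta+\theta'$ and $y_A=\theta+\sum_{j\ge1}(1-x_j)R_j$. To fit $y_j$, use the missing signature that vanishes at $v_j$, add $F_l$ for each other $v_l$ at which it vanishes, and complete gene $w$ with a multiple of $F$. Fit each appended sample by its reference.

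All coefficients are at most $N$, so the error on the private genes is at most $\varepsilon$. The private genes, together with $g$ and $v_0$, give $\operatorname{rank}\Theta=K$. The appended samples, together with $y_*$ and $y_A$, give $\operatorname{rank}Q=K$.

**Decoding an accurate fit.** Suppose that a fit has entrywise error at most $\eta=1/100$. Let $\mu_i\ge0$ be the contribution of the two missing types to sample $i$.

In sample $*$, genes $w$ and $c$ force every reference coefficient to be at most $\eta$. Thus $1-3\eta\le\mu_*(v_j)\le1+\eta$. No reference expresses $g$. Hence, for $i\in\{0,\dots,N,A\}$, the ratio $\rho_i=\mu_i(g)/\mu_*(g)$ is within $\eta$ of $1/2$.

The vectors $\delta_i=\mu_i-\rho_i\mu_*$ lie in the column space of $\Theta_1$ and vanish at $g$, whereas $\mu_*$ does not. They therefore span a space of dimension at most one. They also satisfy

$$\big|\delta_i(v_j)-\{\mu_i(v_j)-\tfrac12\}\big|\le3\eta.$$

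Since $0\le\mu_i(v_j)\le1+\eta$, every $|\delta_i(v_j)|$ is at most $\tfrac12+4\eta$. Since $\mu_j(v_j)$ and $\mu_A(v_0)$ are at most $\eta$, both $|\delta_j(v_j)|$ and $|\delta_A(v_0)|$ are at least $\tfrac12-4\eta$. The rank-one identity

$$\delta_A(v_j)\delta_j(v_0)=\delta_A(v_0)\delta_j(v_j)$$

now gives

$$|\delta_A(v_j)|\ge\frac{(1/2-4\eta)^2}{1/2+4\eta}\ge\frac12-12\eta.$$

So $\mu_A(v_j)$ is within $15\eta$ of some $x_j\in\{0,1\}$.

For a triple $c$, both $\mu_0(c)$ and $\mu_*(c)$ lie in $[0,\eta]$, so $|\delta_0(c)|\le\eta$. The identity $\delta_A(c)\delta_0(v_0)=\delta_0(c)\delta_A(v_0)$ gives $|\delta_A(c)|\le2\eta$, and hence $\mu_A(c)\le3\eta$.

In sample $A$, the coefficients of the $F_j$ sum to at most $\eta$. Add the three fitting relations for $v_j$, $j\in c$, and subtract the one for $c$. The coefficients of the $R_j$ cancel, leaving

$$\Big|\sum_{j\in c}\mu_A(v_j)-1\Big|\le7\eta.$$

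Therefore $|\sum_{j\in c}x_j-1|\le52\eta<1$, and $x$ satisfies the instance.

For the approximation claim, choose $\varepsilon<2^{-\pi(m+n)}/(100mn)$ with polynomially many bits. □

## D. Proof of Theorem 4

### D.1. At Most Two Missing Cell Types

A solution requires the columns of $\Theta_0$ to be independent and to lie in the column space of $Y$. Check this, extend them to a basis $[\Theta_0\ \ B]$ of that space, and write $Y=\Theta_0X+BZ$. The matrix $Z$ has rank $r$.

In any solution, $\Theta_1=(B+\Theta_0C)A$ for some $C$ and some invertible $A$. The abundances of the known types are then $X-CZ$, and the missing types contribute $R_C=(B+\Theta_0C)Z$. Thus $C$ lies in the polyhedron

$$\mathcal C=\{C:\ X-CZ\ge0,\ R_C\ge0\}.$$

Conversely, for $C\in\mathcal C$, the columns of $R_C$ generate a pointed cone of dimension $r\le2$. This cone is generated by $r$ of those columns, which yield a solution. Existence and construction therefore reduce to linear programming.

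Distinct $C$ give distinct abundances. The solution is unique exactly when $\mathcal C$ is a single point and $R_C$ has a unique factorization. The first condition is checked by minimizing and maximizing each coordinate. The second is automatic for $r=1$. For $r=2$, factorizations correspond to planar cones lying between the cone of the columns of $R_C$ and $\operatorname{col}(R_C)\cap\mathbb R_+^m$. Uniqueness means that these two cones coincide, which is checked by comparing their extreme rays. This proves (i).

### D.2. A Polytope Below a Parabola

**Lemma 2.** *Given a formula in conjunctive normal form with $N$ variables and at most four literals per clause, one can construct in polynomial time a polytope*

$$\mathcal P=\{w:Aw\ge b\}\subseteq[0,1]^{2N}$$

*on which $w_2\le w_1(1-w_1)$. The points of equality correspond bijectively to satisfying assignments. Each row of $[A\ \ b]$ is integral and has absolute sum at most $30$.*

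*Proof.* Use coordinates $g_j,v_j$ for $0\le j<N$, with $w_1=g_0$ and $w_2=v_0$. Put $g_N=v_N=0$. For $1\le j\le N$, impose

$$L_j:=3g_{j-1}-g_j\ge0,\qquad R_j:=3-3g_{j-1}-g_j\ge0,\qquad 9v_{j-1}=v_j+2g_j.$$

Downward induction puts all coordinates in $[0,1]$. In particular, $L_j+R_j=3-2g_j\ge1$. Represent variable $j$ by $L_j$ and its negation by $R_j$. For each clause, require the sum of its literals to be at least one. All rows satisfy the stated bound.

With $\phi(g)=g(1-g)$, expansion gives $L_jR_j=9\phi(g_{j-1})-\phi(g_j)-2g_j$. Telescoping yields

$$\phi(g_0)-v_0=\sum_{j=1}^N9^{-j}L_jR_j\ge0.$$

Equality holds precisely when exactly one of $L_j,R_j$ vanishes for each $j$. Every such choice determines one point by downward recursion, and the other member of each pair is then at least one. Declare variable $j$ true when $R_j=0$. The clause inequalities hold exactly for satisfying assignments. □

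### D.3. The Construction

Let $r=3$ and $K_0=4N+3$. Name the first $K_0$ coordinates of $\mathbb R^K$ by $a_0,a_1,a_2$ and $x^+,x^-\in\mathbb R^{2N}$, and call them the known coordinates. Name the last three $z_1,z_2,z_3$. Write $A=A^+-A^-$ for the positive and negative parts, and define

$$\sigma_1=z_2+z_3,\qquad\sigma_2=a_0+z_3,\qquad\sigma_3=a_0+z_2.$$

Consider four lists of linear forms, where a vector stands for all its entries.

| List | Forms |
|---|---|
| 0 | $a_0;\quad z_2;\quad z_3;\quad z_1+z_2+z_3;\quad x^++x^-$ |
| 1 | $a_0-z_1;\quad a_1+a_2;\quad x^+;\quad x^-$ |
| 2 | $a_1-z_1;\quad a_2+x_2^++z_1;\quad x_1^+-z_1;\quad x_1^-+z_1;\quad A^+x^++A^-x^--bz_2$ |
| 3 | $a_1;\quad a_2+x_2^++z_1$ |

The rows of a matrix $G$ are the forms in list 0 and the forms $f+60\sigma_l$, for $f$ in list $l=1,2,3$.

The columns of a matrix $H$ are $e_1,\dots,e_{K_0}$ and the following six vectors. Every known coordinate not specified equals $60$. The last column of the table is used in D.4.

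| Sample | $z$ | Specified coordinates | Missing-type abundances |
|---|---|---|---|
| $h_1$ | $(1,0,0)$ | $a_0=1,\ x^\pm=0$ | $(1,0,0)$ |
| $h_2$ | $(1,1,0)$ | none | $(1-\alpha,1,0)$ |
| $h_3$ | $(1,0,1)$ | none | $(1+\alpha,0,1)$ |
| $h_4$ | $(0,1,1)$ | $a_0=a_2=0,\ x^\pm=0$ | $(0,1,1)$ |
| $h_5$ | $(1,1,1)$ | $a_1=0$ | $(1,1,1)$ |
| $h_6$ | $(2,1,0)$ | $a_2=0$ | $(2-\alpha,1,0)$ |

Set $Y=GH$, and let $\Theta_0$ consist of the first $K_0$ columns of $G$.

Negative coefficients occur only on $z$, so $\Theta_0\ge0$. Every listed form is at least $-60$ on each $h_i$. Also $\sigma_l(h_i)\ge1$, except when $l=i=1$, and list 1 is non-negative on $h_1$. Hence $Y\ge0$. Its entries are integers at most $(30+120)\cdot60=9000$.

Lists 0, 1, and 3 show that the rows of $G$ span all coordinate forms. The unit vectors and $h_1,h_2,h_3$ show that $H$ has rank $K$. Thus $\operatorname{rank}Y=K$.

Consequently, the missing signatures in any solution have the form $G\xi_1,G\xi_2,G\xi_3$. Since $G$ is injective, the conditions for a solution are that $G\xi_l\ge0$ for each $l$, and that each $h_i$ has non-negative coefficients $c_{li}$ with

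$$z(h_i)=\sum_lc_{li}z(\xi_l),\qquad h_i\ge\sum_lc_{li}\xi_l\ \text{ on the known coordinates}. \tag{S.5}$$

The slacks in (S.5) are the abundances of the known types.

### D.4. Description of All Solutions

**Lemma 3.** *The solutions correspond bijectively to the points $w\in\mathcal P$ with $w_2=w_1(1-w_1)$. With $\alpha=w_1$ and $\gamma=\alpha+w_2$, they are*

$$\begin{aligned}
\xi_1&=(1,\,-\alpha,\,\alpha;\ \ 0,\,0;\ \ 1,0,0),\\
\xi_2&=(0,\,\alpha,\,-\gamma;\ \ w,\,-w;\ \ \alpha,1,0),\\
\xi_3&=(0,\,0,\,\gamma;\ \ -w,\,w;\ \ -\alpha,0,1).
\end{aligned}$$

*Proof.* For such a $w$, we have $\gamma=\alpha(2-\alpha)$, so all displayed entries lie in $[-1,1]$. List 0 is non-negative on all three vectors, and list $l$ is non-negative on $\xi_l$. Moreover, $\sigma_l(\xi_l)=0$ and $\sigma_l(\xi_j)=1$ for $j\ne l$. Hence $G\xi_j\ge0$.

The abundances in the table reproduce $z$ and all specified coordinates exactly. They are non-negative and sum to at most three, so the remaining inequalities in (S.5) hold. Thus these vectors give a solution.

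Conversely, take any solution.

*Step 1: the last three coordinates.* The genes $z_1+z_2+z_3$, $z_2$, and $z_3$ vanish on all references. On $h_1,h_2,h_3$ they give

$$\begin{bmatrix}1&2&2\\0&1&0\\0&0&1\end{bmatrix}.$$

For each diagonal entry, choose a missing type that contributes positively to it. By the zero entries, the first type has $z_2=z_3=0<z_1$, the second has $z_3=0<z_2$, and the third has $z_2=0<z_3$. The three types are therefore distinct. There is a unique labeling and scaling for which

$$z(\xi_1)=(1,0,0),\qquad z(\xi_2)=(\alpha,1,0),\qquad z(\xi_3)=(\beta,0,1).$$

*Step 2: activating the lists.* Since $\sigma_1(\xi_1)=0$, list 1 is non-negative on $\xi_1$. Together with (S.5) for $h_1$, this gives $a_0(\xi_1)=1$ and $x^\pm(\xi_1)=0$.

The coefficients for $h_4$ are $(-\alpha-\beta,1,1)$. Its coordinate $a_0$ gives

$$0\ge(-\alpha-\beta)+a_0(\xi_2)+a_0(\xi_3).$$

All three terms are non-negative, so they vanish. Hence $\beta=-\alpha$ and $\sigma_l(\xi_l)=0$ for every $l$. Each list $l$ is now non-negative on $\xi_l$, and the coefficients in (S.5) are those in the table.

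*Step 3: the polytope.* Sample $h_4$ gives $x^\pm(\xi_2)+x^\pm(\xi_3)\le0$, while list 0 gives $x^+(\xi_l)+x^-(\xi_l)\ge0$ for $l=2,3$. Summing shows that all of these are equalities. So $x^\pm(\xi_2)=\pm w$ and $x^\pm(\xi_3)=\mp w$ for some $w$. List 2 gives $w\in\mathcal P$ and $w_1=\alpha$. In particular, $0\le\alpha\le1$.

*Step 4: the square.* Lists 2 and 3 give $a_1(\xi_2)\ge\alpha$ and $a_1(\xi_3)\ge0$. Sample $h_5$ then gives $a_1(\xi_1)\le-\alpha$, and list 1 gives $a_2(\xi_1)\ge\alpha$. List 2 also gives $a_2(\xi_2)\ge-w_2-\alpha$. Sample $h_6$ and Lemma 2 now imply

$$0\ge(2-\alpha)a_2(\xi_1)+a_2(\xi_2)\ge\alpha(1-\alpha)-w_2\ge0.$$

Thus $w_2=\alpha(1-\alpha)$. Since $2-\alpha>0$, every inequality in this step is an equality.

Finally, list 3 gives $a_2(\xi_3)\ge\gamma$, and sample $h_4$ gives the reverse inequality. All coordinates are as stated. The labeling and scaling in Step 1 were unique, so distinct $w$ give distinct solutions. □

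### D.5. Completion of the Proof

By Lemmas 2 and 3, solutions correspond bijectively to satisfying assignments. Existence is therefore NP-hard, and the formula with no clauses gives exactly $2^N$ solutions with $m,n,K=O(N)$.

For uniqueness, start with a 3-SAT formula in variables $b_1,\dots,b_N$. Add a new variable $b_0$ as a literal to every clause, and add the clauses $\neg b_0\vee\neg b_j$ for $j\ge1$. The new formula has exactly one satisfying assignment with $b_0$ true. The corresponding solution can be written down in polynomial time. It is unique exactly when the original formula is unsatisfiable, which proves coNP-hardness.

For $r>3$, replace $Y$ by $Y\oplus I_{r-3}$ and pad the references with zeros. Every non-negative rank-one term of a solution is supported in a single diagonal block. Each new $1\times1$ block needs a missing type, and the block $Y$ needs three by its rank. The solutions are therefore in bijection with those for $r=3$. This proves (ii). □
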